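# The Cucker-Smale model with time delay and communication failures: how singular can the influence function be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cucker-Smale model with time delay and persistently exciting communication, for a nonincreasing influence function $\psi$ that has a non-integrable tail and may be unbounded at the origin. Without delay, a singularity does not obstruct flocking. With delay, we find three different thresholds.

For a delay distributed over a fixed window that is longer than the excitation period, all solutions flock when $\psi(r)$ behaves like $r^{-\beta}$ near the origin with $\beta<1$. No smallness of the delay or of the data is needed, but the bounds may depend on the number of agents. The exponent is sharp: if the singularity is not integrable, arbitrarily small delays produce solutions that do not flock.

For general distributed delays, with window length bounded below, flocking bounds that are uniform over bounded data hold for all delays and excitation constants if and only if $\psi(r)=o(\log(1/r))$. They are then independent of the number of agents. For pointwise time-dependent delays, flocking can fail for every unbounded $\psi$.

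**Keywords:** flocking models; singular influence function; time delay; communication failures.

## 1. Introduction

In the model of Cucker and Smale [8], each agent relaxes its velocity towards those of the others, at rates given by a function $\psi$ of their distances. If $\psi$ is nonincreasing and has a non-integrable tail, the velocities align and the group stays bounded [9].

The proof of this fact uses only a lower bound on $\psi$, so it also applies to singular influence functions such as $\psi(r)=r^{-\beta}$. These have been studied extensively. A non-integrable singularity prevents collisions [2], whereas an integrable one lets agents stick together [13]. See [12] for recent results on digraphs.

Another line of research takes into account the time that information needs to travel. Pointwise and distributed delays were treated, among others, in [3] and [4]. Rodríguez Cartabia [14] obtained flocking for constant delays of any size. Communication failures were analyzed in [1] under a Persistence Excitation Condition, and combined with delays in [5, 6].

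Our starting point is the work of Continelli [7]. It proves flocking under communication failures, for both pointwise and distributed delays, with estimates independent of the number $N$ of agents.

To our knowledge, all unconditional flocking results with delay assume bounded communication rates. In [7], for instance, the contraction constants are exponentially small in $\|\psi\|_\infty$. We ask how far this assumption can be removed. The answer depends on the kind of delay.

| Delay and failures | Positive result | Negative result |
|---|---|---|
| Distributed, fixed window longer than the excitation period | $\int_0^r\psi\le Ar\psi(r)$ near $0$, e.g. $r^{-\beta}$ with $\beta<1$ | Flocking can fail if $\int_0^1\psi=\infty$ |
| Distributed, window length bounded below | $\psi(r)=o(\log\frac1r)$, with bounds independent of $N$ | Uniform bounds can fail for every other $\psi$ |
| Pointwise, time-dependent | $\psi$ bounded [5, 7] | Alignment can fail for every other $\psi$ |

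In particular, the two models of [7] obey the same theorem for bounded $\psi$, but behave differently for singular $\psi$.

Heuristically, delay turns strong coupling into inertia. Two agents that travel together at speed $v$ pull each other towards their past velocities, and so respond to the rest of the flock like a body of mass about $1+\tau\psi(\tau v)$. A finite impulse can stop this body only if $\psi$ is integrable at the origin.

From [14, 7] we take the maximum principle on time windows. From [9] we take the idea of comparing the growth of the diameter with a primitive of $\psi$. Their retention estimates, based on $\|\psi\|_\infty$ in [14, 7], are replaced by two geometric ones:

- a moving agent crosses any singularity at a bounded cost (Lemma 3.1);
- a trajectory can linger near a point only by slowing down or turning near that point, which helps alignment (Lemma 3.6).

The paper is organized as follows. Section 2 describes the model and states the results. Section 3 proves the flocking estimates, and Section 4 constructs the counterexamples.

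## 2. Problem formulation

Let $N\ge2$ agents have positions $x_i(t)\in\mathbb R^d$ and velocities $v_i(t)\in\mathbb R^d$. For $t>0$ we consider
$$
\dot x_i(t)=v_i(t),\qquad 
\dot v_i(t)=\frac{\alpha(t)}{N-1}\sum_{j\ne i}\int\psi(|x_i(t)-x_j(s)|)\,\big(v_j(s)-v_i(t)\big)\,\mu_t(ds).\tag{2.1}
$$
Throughout, $\psi:(0,\infty)\to(0,\infty)$ is continuous and nonincreasing, and
$$
\int_1^\infty\psi(r)\,dr=\infty.\tag{2.2}
$$
We set $\psi(0):=\psi(0^+)\in(0,\infty]$ and $\Psi(r):=\int_0^r\psi$. The measurable weight $\alpha:[0,\infty)\to[0,1]$ satisfies the Persistence Excitation Condition:

**(PE)** there are $T,\tilde\alpha>0$ such that $\int_t^{t+T}\alpha(s)\,ds\ge\tilde\alpha$ for all $t\ge0$.

The probability measure $\mu_t$ describes the delay. Given $\bar\tau>0$, we consider the two cases of [7].

**(P) Pointwise delay.** Here $\mu_t=\delta_{t-\tau(t)}$, where $\tau:[0,\infty)\to[0,\bar\tau]$ is continuous.

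**(D) Distributed delay.** Here $\mu_t$ has density proportional to $g(t-s)$ on the window $W_t:=[t-\tau_2(t),t-\tau_1(t)]$. The function $g:[0,\bar\tau]\to(0,\infty)$ is continuous. The lags $\tau_1,\tau_2$ are continuous, with $0\le\tau_1<\tau_2\le\bar\tau$ and $\inf_t(\tau_2(t)-\tau_1(t))>0$.

The last requirement, which is not made in [7], keeps (D) from degenerating into (P). It gives constants $0<b\le B$ such that the density of $\mu_t$ lies in $[b,B]$ on $W_t$.

The initial data $x_i^0,v_i^0$ are continuous functions on $[-\bar\tau,0]$. A *solution* is continuous on $[-\bar\tau,\infty)$, locally absolutely continuous on $[0,\infty)$, and satisfies (2.1) almost everywhere. The integrals must converge absolutely for a.e. $t$ with $\alpha(t)>0$, and we use the convention $\infty\cdot0=0$. We set
$$
d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|.
$$

**Definition 2.1.** A solution *flocks* if $d_X$ is bounded and $d_V(t)\to0$.

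Fix $N,d,\psi,T,\tilde\alpha$ and the delay. The model *flocks uniformly* if for every $R>0$ there are $d^*>0$ and a function $\omega(t)\to0$ such that $d_X\le d^*$ and $d_V\le\omega$. These bounds must hold for every $\alpha$ satisfying (PE) and every solution with $|x_i^0|,|v_i^0|\le R$.

Our main result is the following.

**Theorem 2.2.** *Assume (D) with constant $\tau_1,\tau_2$, and (PE) with $T<\tau_2-\tau_1$. Suppose that, for some $A\ge1$,*
$$
\Psi(r)\le A\,r\,\psi(r),\qquad 0<r\le1.\tag{2.3}
$$
*Then the model flocks uniformly, with $d_V(t)\le C(1+t)^{-1/(2A)}$ for $t\ge 0$. The constants $d^*$ and $C$ may depend on $N$.*

Condition (2.3) holds whenever $\psi$ is comparable to $r^{-\beta}$ near the origin, with $0\le\beta<1$. If $\alpha\equiv1$, then (PE) holds for every $T$, so every fixed window is allowed. The next result shows that the range $\beta<1$ is optimal.

**Theorem 2.3.** *Suppose that $\int_0^1\psi=\infty$. Let $N=4$ and $\alpha\equiv1$. Assume either (P) with a constant $\tau>0$, or (D) with constants $0<\tau_1<\tau_2$. Then there is a solution with $d_X(t)\to\infty$, along which $\psi$ is never evaluated at $0$.*

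Without the relation between the window and the failures, the threshold becomes logarithmic.

**Theorem 2.4.** *Consider the condition*
$$
\lim_{r\to0^+}\frac{\psi(r)}{\log(1/r)}=0.\tag{2.4}
$$

*(i) Under (D), (PE) and (2.4), the model flocks uniformly, and $d_V(t)\le C_p(1+t)^{-p}$ for all $t\ge0$ and $p>0$. The constants $d^*$ and $C_p$ are independent of $N$.*

*(ii) If (2.4) fails, there are $N$, $T$, $\tilde\alpha$ and constants $0<\tau_1<\tau_2$ for which the model with (D) and $g\equiv1$ does not flock uniformly. If the upper limit of the quotient in (2.4) is infinite, $\tau_2$ can be taken arbitrarily small.*

For pointwise delays, no singularity is admissible.

**Theorem 2.5.** *Let $\psi$ be unbounded, $N=2$ and $\bar\tau>0$. There are a delay as in (P), a weight $\alpha$ satisfying (PE), and a solution with $\limsup_{t\to\infty}d_V(t)\ge1$, along which $\psi$ is never evaluated at $0$ while $\alpha>0$.*

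For bounded $\psi$ satisfying (2.2), all solutions flock under (P) and (PE), by [7, Theorem 2.1] or [5, Theorem 3.1]. Hence, among nonincreasing influence functions, the boundedness assumed there is necessary and sufficient.

**Remark 2.6.** The constants in Theorems 2.2 and 2.4(i) can be taken the same for $\psi$ and for all its truncations
$$
\psi_\eta(r):=\psi(\max\{r,\eta\}),\qquad 0<\eta\le1.
$$
Indeed, they involve $\psi$ only through its values on $[1,\infty)$, upper bounds on $\Psi$, and the constant $A$, which truncation does not increase. Proposition 3.4 shows that the truncated solutions have limits. These limits obey the same estimates, and solve the equation for $v_i$ wherever $v_i\ne0$.

**Remark 2.7.** We do not prove uniqueness for singular $\psi$, nor that the above limits solve the equation while an agent is at rest. We leave open whether the constants of Theorem 2.2 can be chosen independent of $N$, and whether (2.3) can be relaxed to integrability at the origin. We also leave open the case of a constant pointwise delay with an integrable singularity.

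## 3. Flocking with distributed time delay

In this section we assume (D), (PE) and $\Psi(1)<\infty$. We fix a solution with $|x_i^0|,|v_i^0|\le R$.

The letters $c,C$ denote positive constants that may depend on $R,d,\psi,T,\tilde\alpha$ and the delay. They do not depend on $N$ or on the solution. The letter $e$ denotes a unit vector when it is not the base of an exponential. We put
$$
\bar\psi(r):=\frac{\Psi(r)}r,\qquad k_i(t):=\frac1{N-1}\sum_{j\ne i}\int\psi(|x_i(t)-x_j(s)|)\,\mu_t(ds)\in(0,\infty].
$$
The function $\bar\ps i$ is nonincreasing, and $\bar\psi\ge\psi$.

### 3.1. Preliminary lemmas

**Lemma 3.1.** *Let $I\subset[0,\infty)$ be a compact interval with $|I|\le1$, on which $\langle v_i,e\rangle\ge\theta>0$. Then, for every $z\in\mathbb R^d$,*
$$
\int_I\psi(|x_i(t)-z|)\,dt\le\frac{2\Psi(\theta|I|)}{\theta},\qquad 
\int_Ik_i(t)\,dt\le 2B(\bar\tau+1)\frac{\Psi(\theta|I|)}{\theta}.\tag{3.1}
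$$
*In particular, $k_i$ is locally integrable on $\{t\ge0:v_i(t)\neq0\}$.*

*Proof.* Let $t^*$ minimize $|\langle x_i(t)-z,e\rangle|$ on $I$. Then $|x_i(t)-z|\ge\theta|t-t^*|$ on $I$, which gives the first bound. For the second, exchange the order of integration and take $z=x_j(s)$. The variable $s$ ranges over an interval of length at most $\bar\tau+1$. ∎

For $t\ge0$ define
$$
M_e(t):=\max_j\max_{s\in[t-\bar\tau,t]}\langle v_j(s),e\rangle,\qquad D_e:=M_e+M_{-e},
$$
$$
V(t):=\max_eM_e(t),\qquad D(t):=\max_eD_e(t).
$$
Thus $V(t)$ is the largest speed on $[t-\bar\tau,t]$, and $D(t)\ge d_V(t)$ is the diameter of the set of velocities taken there.

**Lemma 3.2.** *Each $M_e$ is nonincreasing. Hence so are $V$ and $D$, and $|v_i|\le R$ at all times.*

*Proof.* Let $M'>M_e(t_0)$ with $M'\ne0$. Suppose that $t^*>t_0$ is the first time at which some $\langle v_i,e\rangle$ reaches $M'$. On $[t_0,t^*)$, the positive function $u=M'-\langle v_i,e\rangle$ satisfies $\dot u\ge-k_iu$. Since $v_i(t^*)\ne0$, the function $k_i$ is integrable near $t^*$. Gronwall's inequality gives $u(t^*)>0$, a contradiction. ∎

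**Lemma 3.3.** *Let $\theta>0$, and let $\ell\in(0,1]$ satisfy*
$$
4RB(\bar\tau+1)\,\Psi(\theta\ell)<\theta^2.\tag{3.2}
$$
*Then*
$$
|v_i(t)-v_i(t')|\le4\theta\quad\text{for all }t,t'\ge0\text{ with }|t-t'|\le\ell.\tag{3.3}
$$
*Moreover, for every compact interval $J\subset[0,\infty)$ and every $z\in\mathbb R^d$,*
$$
\int_J\psi(|x_i(t)-z|)\,\mathbf 1_{\{|v_i(t)|\ge2\theta\}}\,dt\le2(|J|+1)\,\bar\psi(\theta\ell).\tag{3.4}
$$

*Proof.* Suppose that $|v_i(t)|\ge2\theta$, and let $e=v_i(t)/|v_i(t)|$. Let $I$ be an interval with endpoint $t$ and length at most $\ell$, on which $|v_i-v_i(t)|\le\theta$. Then $\langle v_i,e\rangle\ge\theta$ on $I$, so (3.1) and (3.2) give
$$
\int_I|\dot v_i|\le2R\int_Ik_i<\theta.
$$
By continuity, $|v_i(t')-v_i(t)|<\theta$ for all $t'\ge0$ with $|t'-t|\le\ell$. This proves (3.3), which is trivial when both speeds are below $2\theta$.

Now split $J$ into at most $(|J|+1)/\ell$ intervals of length at most $\ell$. If one of them contains a time with $|v_i|\ge2\theta$, then Lemma 3.1 applies on it. Summing gives (3.4). ∎

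**Proposition 3.4.** *Fix continuous initial data. Solutions $(x^\eta,v^\eta)$ of the truncated problems converge locally uniformly along some sequence $\eta\to0$. The limit satisfies $\dot x_i=v_i$, and it satisfies the equation for $v_i$ on the open set $\{t>0:v_i(t)\ne0\}$. If $\langle v_i^0,e\rangle>0$ for some $e$ and all $i$, the limit is a solution.*

*Proof.* The truncated problems have global solutions by the Carathéodory theory of delay equations [11] and Lemma 3.2. Since $\psi_\eta\le\psi$, estimate (3.3) holds uniformly in $\eta$. The Arzelà–Ascoli theorem gives a limit.

Near a time at which $v_i\ne0$, we have $\langle v_i^\eta,e\rangle\ge\theta>0$ for a suitable $e$ and all small $\eta$ in the sequence. By the proof of Lemma 3.1, the pairs $(t,s)$ with $|x_i^\eta(t)-x_j^\eta(s)|<r$ contribute at most $C\Psi(r)/\theta$ to the integrated equation. The same holds for the limit. We cut off these pairs continuously, let $\eta\to0$, and then let $r\to0$.

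Under the last assumption, Lemma 3.2 keeps all velocities away from $0$. ∎

**Lemma 3.5.** *Let $\bar\tau=t_0<t_1<\dots$ tend to infinity, and let $r_0>0$ and $a_n\ge0$. Suppose that $d_X\le d_X(t_n)+a_n$ on $[t_n,t_{n+1}]$, and that*
$$
\sum_n\psi(d_X(t_n)+r_0)\,a_n\le Q.
$$
*Then $d_X$ is bounded by a constant that depends only on $Q,r_0,R,\bar\tau$ and $\psi$.*

*Proof.* Let $X_n:=\max_{t\le t_n}d_X(t)$. Then $X_0\le2R(1+\bar\tau)$ and $X_{n+1}-X_n\le a_n$. As $\psi$ is nonincreasing, $\int_{X_0+r_0}^{X_n+r_0}\psi\le Q$ for all $n$. We conclude by (2.2). ∎

### 3.2. Flocking estimate for weakly singular influence functions

The following inequality concerns an arbitrary curve. Its proof uses a multiplier, in the spirit of virial identities.

**Lemma 3.6.** *Suppose that $\Psi(r)\le Ar\psi(r)$ on $(0,r_*]$. Let $W$ be a compact interval, and let $y\in C^1(W;\mathbb R^d)$ satisfy $|y|\le r_*$ and $|\dot y|\le V$. Let $M\ge V/2>0$, and suppose that $u:=M-\langle\dot y,e\rangle\ge0$. Then*
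$$
V\int_W\psi(|y|)\,ds\le16A^3\int_W\psi(|y|)\,u\,ds+8A\,\Psi(r_*).\tag{3.5}
$$

*Proof.* By truncation and monotone convergence, we may assume that $\psi$ is constant near $0$. Write $y=y_1e+y'$ with $y'\perp e$, and set
$$
\epsilon:=\frac1{4A},\qquad\rho:=\sqrt{y_1^2+\epsilon^2|y'|^2},\qquad w:=y_1\,\bar\psi(\rho).
$$
Then $w$ is of class $C^1$, $|w|\le\Psi(r_*)$, and $\epsilon|y|\le\rho\le|y|$.

Since $\rho\bar\psi'(\rho)=\psi(\rho)-\bar\psi(\rho)$, we have
$$
\dot w=\dot y_1\Big[\bar\psi(\rho)+\frac{y_1^2}{\rho^2}\big(\psi(\rho)-\bar\psi(\rho)\big)\Big]+\big(\psi(\rho)-\bar\psi(\rho)\big)\frac{\epsilon^2y_1\langle y',\dot y'\rangle}{\rho^2}.
$$
The terms containing $\psi-\bar\psi$ vanish near $\rho=0$. The bracket lies between $\psi(\rho)\ge\bar\psi(\rho)/A$ and $\bar\psi(\rho)$. The last term is at most $\epsilon V\bar\psi(\rho)$ in absolute value. Using $\dot y_1=M-u$ and $M/A\ge2\epsilon V$, we get
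$$
\dot w\ge\bar\psi(\rho)\,(\epsilon V-u).
$$
Moreover,
$$
\psi(|y|)\le\bar\psi(\rho)\le\frac{\Psi(|y|)}{\epsilon|y|}\le\frac A\epsilon\,\psi(|y|).
$$
Integration over $W$ gives (3.5). ∎

Call a direction $e$ *good at time $t_0$* if $M_e(t_0)\ge V(t_0)/2>0$. In a good direction, any lag of an agent behind the maximal velocity lowers that maximum. The loss in this estimate is only linear in $\psi$.

**Proposition 3.7.** *Under the assumptions of Theorem 2.2, there are $L>3\bar\tau$ and $c>0$ with the following property. Let $t_0\ge\bar\tau$, let $e$ be good at $t_0$, and set*
$$
E:=\max_j\int_{t_0}^{t_0+\bar\tau}\big(M_e(t_0)-\langle v_j(s),e\rangle\big)ds,\qquad\phi:=\psi\big(d_X(t_0)+2LR+1\big).
$$
*Then*
$$
M_e(t_0)-M_e(t_0+L)\ge\frac{c\,\phi\,E}{N\big(1+\psi(2LV(t_0))\big)}.\tag{3.6}
$$

*Proof.* Let $\chi$ be the indicator function of $[\tau_1+T,\tau_2]$. Choose an integer $q\ge2$ with $q(\tau_2-\tau_1-T)>3\bar\tau$. The convolution power $\chi^{*q}$ is continuous, and positive on $(q(\tau_1+T),q\tau_2)$. Choose $L$ so that $[L-3\bar\tau,L]$ lies in this interval.

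Write $V=V(t_0)$ and $u_j=M_e(t_0)-\langle v_j,e\rangle$. By Lemma 3.2, $0\le u_j\le2V$ on $[t_0-\bar\tau,\infty)$. Define
$$
r_{ij}:=|x_i(t_0)-x_j(t_0)|+2LV,\qquad\psi_{ij}:=\psi(r_{ij}),\qquad\kappa_i:=1+\frac1{N-1}\sum_{j\ne i}\psi_{ij}.
$$
Then $\psi_{ij}\ge\phi$ and $\kappa_i\le1+\psi(2LV)$.

*Step 1: replacing the singular rates by the constants $\psi_{ij}$.* Fix $t\in[t_0,t_0+L]$ and $j\ne i$. Put $y(s)=x_j(s)-x_i(t)$ for $s\in W_t$, so that $r_{ij}-4LV\le|y|\le r_{ij}$. We claim that
$$
\int_{W_t}\psi(|y|)\,ds\le\frac CV\int_{W_t}\psi(|y|)\,u_j\,ds+C(1+\psi_{ij}).\tag{3.7}
$$
Let $R_*=\max\{2,8LR\}$. Inequality (2.3) extends to $(0,R_*]$ with the constant $A_*=A\psi(1)/\psi(R_*)$.

If $r_{ij}\le8LV$, we apply Lemma 3.6 with $r_*=r_{ij}$, and use $\Psi(r_{ij})\le8LA_*V\psi_{ij}$.

If $r_{ij}>8LV$, then $\psi(|y|)\le\psi(r_{ij}/2)$. For $r_{ij}\ge2$, this is at most $\psi(1)$. For $r_{ij}<2$, it is at most $2\Psi(r_{ij})/r_{ij}\le2A_*\psi_{ij}$. This proves (3.7).

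Let $c_1\le1/4$ be a small constant, and suppose that $u_i(t)\le c_1V$. Then $v_i(t)\neq0$, so $k_i(t)<\infty$ for almost every such $t$. By (3.7),
$$
\begin{aligned}
\int\psi(|y|)\big(u_j(s)-u_i(t)\big)\mu_t(ds)&\ge b\int_{W_t}\psi(|y|)u_j\,ds-B\,u_i(t)\int_{W_t}\psi(|y|)\,ds\\
&\ge\frac b2\,\psi_{ij}\int_{W_t}u_j\,ds-C(1+\psi_{ij})\,u_i(t).
\end{aligned}
$$
We sum over $j$. For a.e. $t\in[t_0,t_0+L]$ with $u_i(t)\le c_1V$, this gives
$$
\dot u_i\ge\alpha\,(S_i-C_1\kappa_iu_i),\qquad S_i(t):=\frac b{2(N-1)}\sum_{j\ne i}\psi_{ij}\int_{W_t}u_j\,ds.\tag{3.8}
$$
Since $S_i\le b\bar\tau V\kappa_i$, we may enlarge $C_1$ so that $S_i\le C_1\kappa_ic_1V$.

Given $s\in[t_0,t_0+L]$, let $z$ solve
$$
\dot z=\alpha\,(S_i-C_1\kappa_iz),\qquad z(s)=\tfrac{c_1}2u_i(s).\tag{3.9}
$$
Then $0\le z\le c_1V$, so (3.8) is available whenever $u_i<z$. Hence $u_i\ge z$ on $[s,t_0+L]$.

*Step 2: a convolution inequality.* Let $\hat u_j:=u_j\mathbf 1_{[t_0,\infty)}$. For $t'\in[t-T,t]$, the window $W_{t'}$ contains $[t-\tau_2,t-T-\tau_1]$. Also, by (PE),
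$$
\int_{t-T}^t\alpha(t')\exp\Big(-C_1\kappa_i\int_{t'}^t\alpha\Big)dt'\ge\frac{1-\exp(-C_1\tilde\alpha)}{C_1\kappa_i}.
$$
Comparison with (3.9), for $s=t-T$, therefore yields
$$
\hat u_i(t)\ge\frac c{(N-1)\kappa_i}\sum_{j\ne i}\psi_{ij}\,(\chi*\hat u_j)(t),\qquad t\le t_0+L.\tag{3.10}
$$
For $t<t_0+T$ this is trivial, because the right-hand side vanishes.

If $\kappa_i>2$, the coefficients $\psi_{ij}/((N-1)\kappa_i)$ have sum at least $1/2$. If $\kappa_i\le2$, then (3.9) gives $u_i(t)\ge c\,u_i(s)$ for $t_0\le s\le t\le t_0+L$, and so $\hat u_i\ge c\,\chi*\hat u_i$.

Thus there is a row-stochastic matrix $\Pi$, independent of $t$, such that $\hat u\ge c\,\Pi(\chi*\hat u)$ componentwise on $(-\infty,t_0+L]$. Iterating, $\hat u\ge c^q\,\Pi^q(\chi^{*q}*\hat u)$. By the choice of $L$,
$$
u_i(t)\ge c\min_j\int_{t_0}^{t_0+2\bar\tau}u_j\,ds\qquad\text{for all }i\text{ and all }t\in[t_0+L-\bar\tau,t_0+L].\tag{3.11}
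$$

*Step 3: conclusion.* Let $j_0$ attain the maximum in the definition of $E$. For $i\ne j_0$, keep only the term $j=j_0$ in (3.10) and integrate. This gives
$$
\int_{t_0}^{t_0+2\bar\tau}u_i\,ds\ge\frac{c\,\phi\,E}{N(1+\psi(2LV))}.
$$
The same bound holds for $i=j_0$, since the integral is then at least $E$ and $\phi\le\psi(1)$. Inserting it into (3.11) proves (3.6). ∎

**Proof of Theorem 2.2.** Fix a finite $\frac15$-net $\mathcal E$ of the unit sphere. If $V(t_0)>0$, then
$$
\text{for every }z\in\mathbb R^d\text{ there is a good }e\in\mathcal E\text{ with }|\langle z,e\rangle|\ge|z|/2.\tag{3.12}
$$
To see this, take a velocity $v^*$ that attains $V(t_0)$. We may assume that $z\neq0$ and, changing its sign, that $\langle z,v^*\rangle\ge0$. The bisector of $z$ and $v^*$ makes an angle at most $\pi/4$ with both. The closest element of $\mathcal E$ works, because $1/\sqrt2-1/5>1/2$.

Define
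$$
H(M):=\int_0^{\max\{M,0\}}\big(1+\psi(2Lr)\big)\,dr,
$$
which is finite because $\psi$ is integrable at $0$. Since $E\le2\bar\tau V(t_0)$, we may decrease $c$ so that the right-hand side of (3.6) is at most $V(t_0)/2$. As $H'\ge1+\psi(2LV(t_0))$ on $(0,V(t_0)]$, every good direction satisfies
$$
H(M_e(t_0))-H(M_e(t_0+L))\ge c\,\phi E/N.
$$

For $t_0=n\bar\tau$ with $n\ge1$, let $\phi_n$ be the corresponding value of $\phi$. Let $E_n$ be the largest value of $E$ over the good $e\in\mathcal E$, with $E_n=0$ if $V(n\bar\tau)=0$. Each $H(M_e(\cdot))$ is nonincreasing, with values in $[0,H(R)]$. Summing over $n$ and $e$, we find
$$
\sum_{n\ge1}\phi_nE_n\le CN.\tag{3.13}
$$

On $[n\bar\tau,(n+1)\bar\tau]$, the projection of $x_i-x_j$ on a good $e\in\mathcal E$ changes by $\int(u_j-u_i)$, hence by at most $E_n$. By (3.12), $d_X\le d_X(n\bar\tau)+2E_n$ on this interval. Lemma 3.5 gives $d_X\le d^*$. So $\phi_n$ is bounded below, and $\sum_nE_n\le C_N$ for a constant $C_N$ that may depend on $N$.

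It remains to estimate the velocities. Integrating (2.3) gives $\Psi(r)\le\Psi(1)r^{1/A}$ on $(0,1]$. Hence, for $\theta\le R$, condition (3.2) holds with $\ell=c\,\theta^{2A-1}\le\min\{1,\bar\tau\}$.

Let $D=D((n+1)\bar\tau)>0$. By (3.12), there is a good $e\in\mathcal E$ for which some $u_j$ is at least $D/2$ at some time of $[n\bar\tau,(n+1)\bar\tau]$. By (3.3) with $\theta=D/16$, it is at least $D/4$ on a subinterval of length $\ell$. Thus $E_n\ge cD^{2A}$. Since $D(\cdot)$ is nonincreasing,
$$
c\,n\,D((n+1)\bar\tau)^{2A}\le\sum_{m=1}^nE_m\le C_N.
$$
This is the stated decay. ∎

### 3.3. Flocking estimate independent of the number of agents

Estimate (3.6) lowers only those maxima that are comparable to the largest speed. To remove the factor $N$, we must also be able to move a small group of agents that is nearly at rest. We now allow any delay as in (D) and any $T$.

**Proposition 3.8.** *Assume (2.4), and let $L=T+2\bar\tau$ and $\varepsilon\in(0,1]$. There are $c_0,c_\varepsilon>0$ with the following property. Given $t_0\ge\bar\tau$ and a unit vector $e$, put*
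$$
\phi:=\psi(d_X(t_0)+2LR+1),\qquad f:=c_0\,\phi\,D_e(t_0).
$$
*Then $f\le1$ and, after possibly replacing $e$ by $-e$,*
$$
M_e(t_0)-M_e(t_0+L)\ge c_\varepsilon f\,\big(f+|M_e(t_0)|\big)^\varepsilon.\tag{3.14}
$$

*Proof.* Write $M=M_e(t_0)$, $D_e=D_e(t_0)$ and $u_j=M-\langle v_j,e\rangle$. We may assume that $D_e>0$. Since $\phi\le\psi(1)$ and $D_e\le2R$, we can fix $c_0$ so that
$$
f\le\min\{1,\;D_e/2,\;\phi\tilde\alpha D_e/4\}.
$$
The constants below may depend on $\varepsilon$.

*Step 1: the choice of sign.* Let $t_1=t_0+\bar\tau+T$. Let $U_j$ be the average of $\int u_j\,d\mu_t$ over $t\in[t_1-T,t_1]$, with weight $\alpha(t)$. Replacing $e$ by $-e$ changes $U_j$ into $D_e-U_j$. We may thus assume that $U_j\ge D_e/2$ for at least $N/2$ indices $j$.

Put $\bar u_i(t):=\frac1{N-1}\sum_{j\ne i}\int u_j\,d\mu_t$. For every $i$ there is $s_i\in[t_0,t_1]$ such that
$$
u_i(s_i)+\phi\int_{s_i}^{t_1}\alpha\,\bar u_i\,dt\ge f.\tag{3.15}
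$$
Indeed, if $U_i\ge D_e/2$, we choose $s_i$ with $u_i(s_i)\ge D_e/2$. Otherwise we choose $s_i=t_0$, and the integral is at least $\tilde\alpha D_e/4$.

*Step 2: fast and slow pairs.* For $\theta\in(0,1]$, call $(j,s)$ *fast* for $(i,t)$ if $\max\{|v_i(t)|,|v_j(s)|\}\ge\theta$, and *slow* otherwise. Let $k_i^\theta(t)$ be the contribution of the fast pairs to $k_i(t)$, and set
$$
\rho_i^\theta(t):=\frac1{N-1}\sum_{j\ne i}\int_{\rm slow}\psi(|x_i(t)-x_j(s)|)\,|v_j(s)-v_i(t)|\,\mu_t(ds).
$$

By (2.4), $\Psi(r)\le C\sqrt r$ on $(0,1]$. So Lemma 3.3 applies with $\theta/2$ in place of $\theta$, and with $\ell=c\theta^3$. We use (3.4) in the variable $t$ where $|v_i(t)|\ge\theta$, and in the variable $s$ where $|v_j(s)|\ge\theta$. Since $\bar\psi(r)=o(\log(1/r))$, we obtain
$$
\int_{t_0}^{t_0+L}k_i^\theta\,dt\le C\,\bar\psi(c\theta^4)\le\frac\varepsilon4\log\frac1\theta+C.
$$
On slow pairs,
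$$
|v_j(s)-v_i(t)|\le2\int_0^\theta\mathbf 1_{\{\max\{|v_i(t)|,|v_j(s)|\}\ge\theta'\}}\,d\theta'.
$$
Hence $\rho_i^\theta\le2\int_0^\theta k_i^{\theta'}d\theta'$, and therefore $\int_{t_0}^{t_0+L}\rho_i^\theta\,dt\le C\sqrt\theta$.

For $t\in[t_0,t_0+L]$, all values of $\psi$ in (2.1) are at least $\phi$. Treating fast and slow pairs separately, we get
$$
\dot u_i\ge\alpha\phi\,\bar u_i-(\phi+k_i^\theta)\,u_i-\rho_i^\theta.
$$
By Gronwall's inequality, for $t_0\le s\le t\le t_0+L$,
$$
u_i(t)\ge c\,\theta^{\varepsilon/4}\Big(u_i(s)+\phi\int_s^t\alpha\,\bar u_i\Big)-\int_s^t\rho_i^\theta.\tag{3.16}
$$

*Step 3: two choices of $\theta$.* Let $t\in[t_1,t_0+L]$, which is an interval of length $\bar\tau$.

First take $\theta=(c'f)^4$, with $c'$ small, and $s=s_i$. Then (3.15) and (3.16) give
$$
u_i(t)\ge c\,(c'f)^\varepsilon f-C(c'f)^2\ge c\,f^{1+\varepsilon}.
$$
This proves (3.14) when $|M|\le f$.

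If $|M|>f$, take $\theta=\min\{1,|M|/2\}\ge f/2$. Whenever $u_i<\theta$, we have $|v_i|\ge\theta$, and so $\rho_i^\theta=0$. If $u_i<\theta$ on $[s_i,t]$, we apply (3.16) with $s=s_i$. Otherwise, we apply it from the last time $s\in[s_i,t]$ at which $u_i(s)\ge\theta$. In both cases $u_i(t)\ge c\,\theta^{\varepsilon/4}f$. Since $c(f+|M|)\le\theta\le1$, inequality (3.14) follows. ∎

**Proof of Theorem 2.4(i).** Let $G(M):=\operatorname{sgn}(M)\sqrt{|M|}$. Use (3.14) with $\varepsilon=1/2$, decreasing $c_\varepsilon$ so that its right-hand side is at most $f$. On $[M-f,M]$ we have $G'\ge\frac12(f+|M|)^{-1/2}$. Therefore the bounded nonincreasing function $G(M_e)+G(M_{-e})$ drops by at least $cf$ between $t_0$ and $t_0+L$.

Let $t_n=\bar\tau+nL$. Summing over $n$ and over the coordinate directions $e$, we get
$$
\sum_{n\ge0}\psi\big(d_X(t_n)+2LR+1\big)\,D(t_n)\le C.
$$
Lemma 3.5, with $a_n=L\,D(t_n)$, gives a bound $d^*$ that is independent of $N$.

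Now $\phi$ is bounded below, so (3.14) implies
$$
D_e(t_{n+1})\le D_e(t_n)-c\,D_e(t_n)^{1+\varepsilon}.
$$
Thus $D_e(t_n)\le C(1+n)^{-1/\varepsilon}$ for every $e$. Since $\varepsilon\in(0,1]$ is arbitrary, the proof is complete. ∎

## 4. Sharpness of the thresholds

All the examples are one-dimensional, and so can be placed on a line in any $\mathbb R^d$.

### 4.1. Non-integrable singularities

We use a delayed version of the first integral of the Cucker-Smale model on the line (cf. [10]). Let $P(r):=\int_1^r\psi$, so that $P(0^+)=-\infty$.

**Proof of Theorem 2.3.** Let $\nu$ be the law of the lag $\sigma=t-s$. It is independent of $t$ and supported in $[\sigma_0,\bar\tau]$, for some $\sigma_0>0$.

We look for a solution with $x_1=x_2=x$ and $x_3=x_4=-x$. Write $x^\sigma(t)=x(t-\sigma)$, and define $v^\sigma$ likewise. The system reduces to $\dot x=v$ and
$$
\dot v=\frac13\int\psi(|x-x^\sigma|)(v^\sigma-v)\,\nu(d\sigma)-\frac23\int\psi(|x+x^\sigma|)(v^\sigma+v)\,\nu(d\sigma).
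$$
Take $v^0\equiv V$ and $x^0(s)=1+V(s+\bar\tau)$, with $V>0$ so small that $\psi(\bar\tau V)>2\psi(2)$.

As long as $v>0$, we have $v\le V$, $x+x^\sigma\ge2$, and
$$
0<x(t)-x(t-\sigma_0)\le x(t)-x^\sigma(t)\le\bar\tau V.
$$
So the solution can be continued. At a first zero of $v$ we would have
$$
\dot v\ge\frac13\big(\psi(\bar\tau V)-2\psi(2)\big)\int v^\sigma\,d\nu>0,
$$
which is impossible. Hence the solution is global and $v>0$.

By differentiation, the quantity
$$
v+\frac13\int P(x-x^\sigma)\,\nu(d\sigma)+\frac23\int P(x+x^\sigma)\,\nu(d\sigma)
$$
is constant. If the increasing function $x$ were bounded, then $x-x^\sigma\to0$ uniformly in $\sigma$. The second term would tend to $-\infty$ while the other two stay bounded. Therefore $d_X=2x\to\infty$. ∎

**Remark 4.1.** For a constant pointwise delay $\tau>0$ on the line, neither symmetry nor coincident agents are needed. Take $N=4$, $\alpha\equiv1$, and any data with $\dot x_i^0=v_i^0$ such that, for all $j\ne i$,
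$$
x_i(0)>x_j(-\tau)\quad(i=1,2),\qquad x_i(0)<x_j(-\tau)\quad(i=3,4).
$$
For $i=1,2$, the quantity $v_i(t)+\frac13\sum_{j\neq i}P(x_i(t)-x_j(t-\tau))$ is constant. A symmetric identity holds for $i=3,4$. Since the velocities are bounded, an upper bound on the delayed distances gives a positive lower bound on them. So the solution is global and the ordering persists.

If $d_X$ were bounded, this lower bound $\delta$ would be uniform in time. Then $x_1(t)\ge x_1(t-2\tau)+2\delta$ and $x_3(t)\le x_3(t-2\tau)-2\delta$ for all $t\ge\tau$, a contradiction.

### 4.2. Logarithmic singularities

We use the failures to let two groups store two different velocities for a very long time. The groups drift apart during intervals that no agent ever observes.

**Proof of Theorem 2.4(ii).** By Theorem 2.3, we may assume that $\Psi(1)<\infty$. Fix $a>0$ smaller than the upper limit of the quotient in (2.4). There are arbitrarily small $r>0$ such that
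$$
\psi(r)\ge a\log(1/r),\qquad\psi(r/3)\le3\psi(r).\tag{4.1}
$$
Indeed, take a small $r'$ that satisfies the first inequality, and let $r$ maximize $s\psi(s)$ on $(0,r']$. A maximizer exists because $s\psi(s)\le\Psi(s)\to0$. The second inequality follows from maximality. The first follows because $s\log(1/s)$ is increasing near $0$.

*The schedule.* Let $N=35$ and fix $h>34/a$. Set $\tau_1=7h$ and $\tau_2=\bar\tau=8h$. For a small $r$ satisfying (4.1), put
$$
K:=\frac{\psi(r)}{34},\qquad V:=\frac r{16h},\qquad\gamma:=\frac1{16hK}\le1.
$$
Block $n$ is the interval $[3hn,3h(n+1)]$. We call its first third the *active part*, and the remainder the *resting part*. During the active part of block $n$, the window $W_t$ lies in the resting part of block $n-3$.

Let $\alpha=0$ on all resting parts. The table gives the value of $\alpha$ on the active parts. It also assigns to each block a label: F (fast), S (slow) or $*$.

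| $n \bmod 7$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\alpha$ | 1 | $\gamma$ | 1 | 1 | 0 | 1 | 0 |
| label | F | $*$ | S | F | F | S | S |

Condition (PE) holds with $T=21h$ and $\tilde\alpha=4h$, independently of $r$. The table has three properties:

- a block with $\alpha=1$ has the label of block $n-3$;
- a block with $\alpha=0$ has the label of block $n-1$;
- a $*$ block follows an F block and observes an S block.

*The solution.* Group 1 consists of two coincident agents, and group 2 of 33 coincident agents. All agents have the same continuous initial velocity, with values in $[V,2V]$. It equals $2V$ on $[-8h,-6h]$ and $V$ on $[-5h,0]$. The initial positions are primitives of this velocity, with group 1 at $2$ and group 2 at $0$ when $t=0$.

We solve the reduced system for the two groups as long as group 1 is ahead by more than $1$. The velocities remain in $[V,2V]$. So an agent's distance from the observed positions of its own group lies in $[7hV,16hV]\subset[r/3,r]$. Its distance from those of the other group is at least $1/2$.

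On the active part of block $n$, the velocity $v^{(m)}$ of group $m$ therefore solves
$$
\dot v^{(m)}=\alpha\,k^{(m)}(t)\big(w^{(m)}(t)-v^{(m)}\big).
$$
Here $w^{(m)}(t)$ is a convex combination of the two resting velocities of block $n-3$. By (4.1), for small $r$,
$$
K\le k^{(1)}\le4K,\qquad k^{(2)}\ge32K.
$$

The *target* of an F block is $2V$, and that of an S block is $V$. By induction, the resting velocities of an F or S block $n\ge0$ differ from its target by at most $(n+1)e^{-hK}V$. We consider only blocks with $(n+1)e^{-hK}\le1/100$.

*The growth of the gap.* In a $*$ block,
$$
v^{(1)}\ge\big(2-\tfrac1{100}-4\gamma hK\big)V=1.74\,V.
$$
On its resting part, since $32\gamma hK=2$,
$$
v^{(2)}\le\big(1+\tfrac1{100}+e^{-2}\big)V\le1.24\,V.
$$
The gap thus gains at least $hV$ on the resting part, and loses at most $0.26\,hV$ on the active part.

In each of the other six blocks of a period, both velocities lie on the same side of the target. Their distance from it is at most $V/100+Ve^{-K(t-3hn)}$. Together, these blocks reduce the gap by at most $0.18\,hV+6V/K$.

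For small $r$, the gap therefore grows by at least $hV/2=r/32$ per period. Within a period it varies by at most $21hV<1$, so it stays above $1$. This continues for $\lfloor e^{hK}/700\rfloor$ periods. The solution can then be continued globally by Proposition 3.4. Hence
$$
\sup_td_X(t)\ge c\,r\,e^{hK}\ge c\,r^{1-ah/34},
$$
which tends to infinity as $r\to0$. The data are bounded by $R=3$, so the model does not flock uniformly.

If the upper limit in (2.4) is infinite, $a$ is arbitrary, and $h$ can be taken arbitrarily small. ∎

### 4.3. Pointwise time-dependent delay

A variable pointwise delay can keep the observed position at a tiny fixed distance from the observer. This is the mechanism that Lemma 3.1 excludes for distributed delays.

**Proof of Theorem 2.5.** We construct a solution with $x_2=-x_1$, together with the observation time $\sigma(t)=t-\tau(t)$. Set
$$
\ell_0=\bar\tau/9,\qquad\delta_n=2^{-n}\ell_0/20,\qquad V_n=\tfrac12+2^{-n-1}.
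$$

By *flight $n$* we mean an interval $[a_n,b_n]$ on which one of the agents moves from $-\ell_n$ to $\ell_n-3\delta_n$, with velocity in $[V_n,1]$. We require that
$$
\ell_0-5\sum_{m<n}\delta_m\le\ell_n\le\ell_0,
$$
so that $\ell_n\ge\ell_0/2$. We take initial data with constant velocities $\pm1$ that contain flight $0$, with $b_0=0$, and we set $\sigma(0)=0$.

Suppose that flight $n$ has been constructed. Let $p(t)$ be the position of the agent that moved to the right. During the flight, the other agent passed each $z\in[0,\ell_n]$ at a unique time $\Sigma(z)$, with a velocity $U(z)\in[-1,-V_n]$. Both $\Sigma$ and $U$ are continuous. Since $\psi$ is unbounded, we can choose $\epsilon_n\in(0,\delta_n]$ with
$$
2e^{-\delta_n\psi(\epsilon_n)}\le V_n-V_{n+1}.
$$

*A short failure.* On $[b_n,b_n+\delta_n]$, set $\alpha=0$. Let $\sigma$ move affinely to the value $\Sigma(p(b_n+\delta_n)+\epsilon_n)$.

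*The turn.* On $(b_n+\delta_n,b_n+2\delta_n]$, set $\alpha=1$ and $\sigma(t)=\Sigma(p(t)+\epsilon_n)$. Equation (2.1) becomes
$$
\ddot p=\psi(\epsilon_n)\big(U(p+\epsilon_n)-\dot p\big),
$$
which has a solution by Peano's theorem.

Speeds remain at most $1$. Hence $\ell_n-5\delta_n\le p\le\ell_n-\delta_n$ on both intervals, and $p+\epsilon_n$ stays in the domain of $U$ and $\Sigma$. At the time $a_{n+1}:=b_n+2\delta_n$,
$$
-1\le\dot p\le-V_n+2e^{-\delta_n\psi(\epsilon_n)}\le-V_{n+1}.
$$
We put $\ell_{n+1}:=p(a_{n+1})$.

*The next flight.* Keep $\alpha=1$ and freeze $\sigma$. The agent now moves away from the observed position, and is pulled towards a fixed velocity in $[-1,-V_n]$. Its velocity thus remains in $[-1,-V_{n+1}]$. Let $b_{n+1}$ be the time at which it reaches $-\ell_{n+1}+3\delta_{n+1}$. By symmetry, the other agent has completed flight $n+1$.

Each flight lasts between $\ell_0/2$ and $4\ell_0$, so the construction covers all positive times. The function $\sigma$ is continuous, and
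$$
0\le t-\sigma(t)\le8\ell_0+3\delta_0\le\bar\tau.
$$
The weight $\alpha$ equals $1$ outside a set of measure $2\delta_0$. So (PE) holds with $T=\bar\tau$ and $\tilde\alpha=\bar\tau/2$. Finally, $d_V\ge2V_n>1$ during every flight. ∎
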